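\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb, amsmath, amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Convergence rate for the planar Coulomb gas]{\bf Exact and optimal convergence rates of the largest modulus of the planar Coulomb gas to the Gumbel distribution for $0<\beta\le 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $R_n$ be the largest modulus of the $n$-particle planar Coulomb gas with quadratic confinement at a fixed inverse temperature $0<\beta\le2$. For $\beta=2$ this is the spectral radius of the complex Ginibre ensemble. Under a normalization of Rider's type, which for $\beta<2$ contains a bounded term defined by a ratio of partition functions, we prove that the $W_1$ distance to the Gumbel distribution is
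$$\frac{(2+\beta)^2}{8}\,\frac{\log\log n}{\log n}+O\Big(\frac1{\log n}\Big).$$
We also prove that the infimum of this distance over all centerings and scalings is $K_1/\log n+O((\log n)^{-4/3})$, where $K_1>0$ is explicit and independent of $\beta$. The corresponding exact Berry--Esseen bounds are obtained as well.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60G70, 60G55, 82B05

\section{Introduction}

In 1965 Ginibre \cite{Gin} computed the joint law of the eigenvalues of an $n\times n$ matrix with independent standard complex Gaussian entries. It is the case $\beta=2$ of the probability measure
\begin{equation}\label{gas}
\PP_n(dz)=\frac1{Z_n}\prod_{1\le i<j\le n}|z_i-z_j|^\beta\prod_{j=1}^ne^{-\beta|z_j|^2/2}\,dz,\qquad z\in\C^n .
\end{equation}
For general $\beta>0$ this measure is called the planar Coulomb gas, or one-component plasma. Its particles fill the disc of radius $\sqrt n$. We study the largest modulus
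$$R_n=\max_{1\le j\le n}|z_j|.$$

When $\beta=2$, Kostlan \cite{Kos} showed that the moduli are distributed as a family of independent variables. Rider \cite{Rid} deduced that the rescaled $R_n$ converges to the Gumbel distribution $\Lambda(x)=e^{-e^{-x}}$. Gumbel limits were later proved for real Gaussian entries \cite{RS}, for radial potentials \cite{CP} and for complex i.i.d.\ entries \cite{CEX}. Finite-size corrections are computed in \cite{EZ}.

The exact speed of convergence was found by Ma and Meng \cite{MM25}. With Rider's normalization, the $W_1$ distance to $\Lambda$ is asymptotic to $2\log\log n/\log n$, and the Kolmogorov distance is $1/e$ times this. Exact rates have since been obtained for complex i.i.d.\ matrices \cite{HM1,HM2}, for products of Ginibre matrices \cite{MM26a} and for $\beta=2$ gases in radial potentials \cite{MM26b}. These results rest on Kostlan's theorem, on an exact formula for the correlation functions, or on comparison with a model that has one.

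Neither Kostlan's theorem nor a determinantal formula is available for $\beta\ne2$. There one has confinement estimates \cite{Ame,Tho2} and a non-rigorous formula for the density outside the disc \cite{CFTW}, but we know of no rate of convergence. Moreover, the rate in \cite{MM25} depends on the chosen normalization. For Gaussian maxima, Hall \cite{Hall} showed that the best possible order is $1/\log n$ (see also \cite{MT}). In this paper we find, for every $0<\beta\le2$, both the exact rate under a normalization of Rider's type and the exact optimal rate.

Put $\alpha=1+\beta/2$ and
\begin{equation}\label{gamma}
\kappa_n=\frac{Z_{n-1}}{Z_n}\,e^{-\beta n/2}\,n^{1+\beta(2n-1)/4},\qquad
\gamma_n=\log n-\alpha\log\frac{2\log n}{\beta}+2\log\frac{2\pi\kappa_n}{\beta}.
\end{equation}
We shall prove that $\log\kappa_n$ is bounded. Let $F_n$ be the distribution function of
$$X_n=\sqrt{2\beta\gamma_n}\,\Big(R_n-\sqrt n-\sqrt{\frac{\gamma_n}{2\beta}}\Big).$$
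For $\beta=2$ we have $Z_n/Z_{n-1}=\pi\,n!$, so $\gamma_n=\log n-2\log(\sqrt{2\pi}\log n)+O(1/n)$. This is Rider's normalization up to a negligible term.

Recall that $W_1(F,G)=\int_\R|F-G|\,dx$ for distribution functions $F$ and $G$. Define
$$K_1=\min_{u,v\in\R}\int_\R\Big|\frac{x^2}2+ux+v\Big|\Lambda'(x)\,dx,\qquad
K_\infty=\min_{u,v\in\R}\,\sup_{x\in\R}\Big|\frac{x^2}2+ux+v\Big|\Lambda'(x).$$
Both constants are positive. Our first result concerns the $W_1$ distance.

\begin{thm}\label{T1}
Fix $0<\beta\le2$. As $n\to\infty$,
$$W_1(F_n,\Lambda)=\frac{(2+\beta)^2}{8}\,\frac{\log\log n}{\log n}+O\Big(\frac1{\log n}\Big),$$
and, with $\mathcal L$ denoting the law,
$$\inf_{a>0,\,b\in\R}W_1\big(\mathcal L(aR_n+b),\Lambda\big)=\frac{K_1}{\log n}+O\big((\log n)^{-4/3}\big).$$
\end{thm}

The Berry--Esseen bounds are as follows.

\begin{thm}\label{T2}
Fix $0<\beta\le2$. As $n\to\infty$,
$$\sup_{x\in\R}|F_n(x)-\Lambda(x)|=\frac{(2+\beta)^2}{8e}\,\frac{\log\log n}{\log n}+O\Big(\frac1{\log n}\Big),$$
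and
$$\inf_{a>0,\,b\in\R}\ \sup_{x\in\R}|\PP_n(aR_n+b\le x)-\Lambda(x)|=\frac{K_\infty}{\log n}+O\big((\log n)^{-4/3}\big).$$
\end{thm}

At $\beta=2$ the first statements give the constants $2$ and $2/e$ of \cite{MM25}, with an error term. To our knowledge the second statements are new even for the Ginibre ensemble. Both theorems follow from one expansion.

\begin{thm}\label{T3}
Fix $0<\beta\le2$. There is a bounded sequence $(e_n)$ such that, with
$$Q_n(x)=\frac{x^2}2+\alpha x-\frac{\alpha^2}2\log\log n+e_n,$$
the function $F_n-\Lambda-\Lambda'Q_n/\log n$ is $O((\log n)^{-4/3})$ in both $L^1(\R)$ and $L^\infty(\R)$.
\end{thm}

We do not prove that $\kappa_n$ converges when $\beta<2$, and the theorems do not need it. The restriction $\beta\le2$ enters through a Poincar\'e inequality, and we make no claim about the rate for $\beta>2$.

The Poincar\'e inequality is due to Chafa\"{\i} \cite{Cha} and Suzuki \cite{Suz} for $\beta=2$, and to Rosenzweig \cite[Proposition 4.6]{Ros} for $\beta\le2$; see also \cite{BL}. We use three other known ideas: Thoma's averaging argument and maximum principle \cite{Tho1,Tho2}, Ameur's use of Lagrange polynomials \cite{Ame,AR}, and transport and loop equations \cite{LS,BBNY}. From these we derive two estimates. The first gives the $\beta$-th moment of the characteristic polynomial at distance $t$ from the disc with relative error $O(t^{-2})$, in agreement with the prediction of \cite{CFTW}. The second is a Poisson approximation with error $o(1/\log n)$. It is obtained by resampling the moduli of the outermost particles, and it replaces Kostlan's theorem.

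Section 2 contains the preparatory estimates. Theorem \ref{T3} is proved in Section 3, and Theorems \ref{T1} and \ref{T2} in Section 4.

Throughout, $0<\beta\le 2$ is fixed and $n$ is large. Constants $c,C$ and those implicit in $\lesssim$, $\asymp$, $O(\cdot)$ depend only on $\beta$ and on the order of the moment or derivative involved. We write $\ell=\log n$, $\ell_2=\log\log n$, $\jb x=1+|x|$ and $x\cdot y=\re(x\bar y)$. Expectations refer to $\PP_n$ unless another law is named.

\section{Preparation work}

Let $\D=\{|x|\le\sqrt n\}$, and let $\sigma$ be $\pi^{-1}$ times Lebesgue measure on $\D$. For $x\in\C$, let $x'$ be the nearest point of $\D$ and $\delta(x)=|x-x'|$. On $\D$ put $x^*=x$ and $\zeta(x)=0$. Outside $\D$ put
$$x^*=n/\bar x,\qquad \zeta(x)=\frac{|x|^2-n}2-n\log\frac{|x|}{\sqrt n}\ \ge\ \frac{\delta(x)^2}2 .$$
For a configuration $z$, set $p(x)=\prod_j(x-z_j)$, $p_j(x)=p(x)/(x-z_j)$, $\nu(f)=\sum_jf(z_j)-\sigma(f)$ and
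$$U(x)=\log|p(x)|-\int\log|x-y|\,\sigma(dy)=\log|p(x)|-\frac{|x|^2}2+\zeta(x)+\text{const}.$$
The number of particles in a set $E$ is $N(E)$. The correlation functions are $\rho_k$, and $\rho=\rho_1$.

Fix a smooth radial $\chi:\C\to[0,1]$ equal to $0$ on $B(0,1/2)$ and to $1$ outside $B(0,1)$, and put $h(u)=\chi(u)/u$. We have
\begin{equation}\label{cauchy}
\int\frac{\sigma(dy)}{x-y}=\overline{x^*},\qquad\Big|\int_{|y-x|>R}\frac{\sigma(dy)}{(x-y)^2}\Big|\le1\quad(R>0).
\end{equation}
Indeed, the second integral is the average over $B(x,R)$ of $-\partial\,\overline{x^*}$, which has modulus at most $1$.

For a smooth, bounded and Lipschitz $\psi:\C\to\C$, let $A_\psi(x,y)=(\psi(x)-\psi(y))/(x-y)$. Integration by parts in \eqref{gas} gives the loop equation
\begin{equation}\label{ward}
\E\Big[\frac\beta4\sum_{i\ne j}A_\psi(z_i,z_j)+\sum_j\Big(\partial\psi(z_j)-\frac\beta2\bar z_j\psi(z_j)\Big)\Big]=0 .
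\end{equation}

We also need the gas in the presence of a smeared external charge. Let $t_*$ be a large constant, $t_*\le t\le\sqrt n$, $w=\sqrt n+t$ and $d(x)=t+|x-w|$. Fix a smooth radial probability density $\omega$ supported in $B(0,1/2)$, and put
$$\varphi(x)=\int\log\Big|\frac{x-w-ty}{w}\Big|\,\omega(y)\,dy .$$
Then $\varphi$ is subharmonic, and $\varphi(x)\ge\log|1-x/w|$ with equality outside $B(w,t/2)$. Also $\varphi=\log(d/w)+O(1)$ and $|\nabla^m\varphi|\lesssim d^{-m}$ for $m\ge1$. Let $\PP_n^\varphi$ be the probability measure proportional to $e^{\beta\sum_j\varphi(z_j)}\PP_n$.

\subsection{A priori estimates}
The first two lemmas are known. We include short proofs of the exact forms that we use.

\begin{lem}[\cite{Cha,Suz,Ros}]\label{poin}
Let $F$ be real, symmetric and locally Lipschitz on $\Omega=\{z:z_i\ne z_j\text{ for }i\ne j\}$, with $F,|\nabla F|\in L^2(\PP_n)$. Then $\Var F\le\frac2\beta\E|\nabla F|^2$.
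\end{lem}

\begin{proof}
We use H\"ormander's theorem \cite[Lemma 4.4.1]{Hor}. If $\Omega$ is pseudoconvex and $\Phi\in C^2(\Omega)$ has complex Hessian at least $c>0$, then every $\bar\partial$-closed $(0,1)$-form $f\in L^2(e^{-\Phi})$ equals $\bar\partial u$ for some $u$ with $\int|u|^2e^{-\Phi}\le\frac2c\int|f|^2e^{-\Phi}$.

Let $V=\prod_{i<j}(z_i-z_j)$ and $\Phi=\beta|z|^2/2-\beta\log|V|$. Then $\Omega=\{V\neq0\}$ is pseudoconvex and $c=\beta/2$. After symmetrizing, we get $F=g+u$ with $g$ symmetric and holomorphic on $\Omega$, and $\E|u|^2\le\beta^{-1}\E|\nabla F|^2$. Since $\beta\le2$, the function $gV$ is in $L^2_{\rm loc}(\C^n)$, so it extends to an entire function. It is antisymmetric, hence divisible by $V$. Thus $g$ is entire.

Averaging over the rotations $z\mapsto e^{i\theta}z$ gives $\E g=g(0)$ and $\E(g-g(0))^2=0$. Hence $\Var(\re g)=\Var(\im g)=\Var(\im u)$, and
$\sqrt{\Var F}\le\|\im u\|_2+\|\re u\|_2\le\sqrt2\,\|u\|_2$.
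\end{proof}

\begin{lem}[\cite{Tho1,Tho2}]\label{corr}
Under $\PP_n$ and under $\PP_n^\varphi$,
$$\rho_k(x_1,\dots,x_k)\lesssim\prod_{i=1}^ke^{-\beta\zeta(x_i)},\qquad\rho_2(x,y)\lesssim|x-y|^\beta .$$
\end{lem}

\begin{proof}
For $y=(y_1,\dots,y_k)$, the function $x\mapsto\rho_{k+1}(x,y)e^{\beta|x|^2/2}\prod_i|x-y_i|^{-\beta}$ is an integral of log-subharmonic functions, hence log-subharmonic. The submean inequality on the circles about $x$ of radii in $[4,5]$, with Jensen's inequality, gives
\begin{equation}\label{sub}
\rho_{k+1}(x,y)\le C\prod_{i=1}^k\min\Big(1,\frac{|x-y_i|}4\Big)^\beta\int_{B(x,5)}\rho_{k+1}(u,y)\,du,
\end{equation}
where $C$ does not depend on $k$.

Let $M_k=\sup_x\E N(B(x,1))^k$, which is finite. Integrate all variables in \eqref{sub} over one unit disc. By H\"older's inequality, the factorial moment of order $k+1$ of the number of particles in that disc is at most $C2^{-\beta k}M_{k+1}$. For large $k$ this gives $M_{k+1}\le\frac12M_{k+1}+C_k$. So every $M_k$ is $O(1)$. Applying \eqref{sub} in each variable in turn gives $\rho_k\lesssim1$, and then \eqref{sub} gives the bound on $\rho_2$.

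Finally, $x\mapsto\rho_{k+1}(x,y)e^{\beta\zeta(x)}$ is subharmonic outside $\D$ and bounded at infinity. It is therefore at most its maximum on $\partial\D$. Apply this in each variable.
\end{proof}

The next lemma controls the potential up to the boundary and beyond. Let $\mathcal F_x$ be the set of $f\in C^2(\C)$ with
$$|\nabla^mf(y)|\le\jb{y-x}^{-1-m}+d(y)^{-1-m}\qquad(m=0,1,2),$$
and put $\Theta_x=\sup_{f\in\mathcal F_x}|\nu(f)|$.

\begin{lem}\label{local}
Under $\PP_n$ and under $\PP_n^\varphi$, for every $r\ge1$, $x\in\C$ and $y\in\D$,
\begin{align}
\|U(x)-U(y)\|_r&\lesssim\log(2+|x-y|),\label{Ubound}\\
\|\Theta_x\|_r&\lesssim\jb{\delta(x)}\,(d(x)/t)^{1/4}.\label{Theta}
\end{align}
\end{lem}

\begin{proof}
Put $s=\min(\beta,1)$ and fix an integer $k_0$ with $k_0s>\beta+s+2$. We first construct a polynomial $q$ of degree less than $n$ such that $\hat q(z)=|q(z)|e^{-|z|^2/2}$ satisfies
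\begin{equation}\label{peak}
\hat q(z)\lesssim\jb{z-x'}^{-k_0}\quad(z\in\C),\qquad\hat q(x)e^{\zeta(x)}\gtrsim\jb{\delta(x)}^{-k_0-1}.
\end{equation}
Let $a=|x'|$. If $a<k_0+2$, take $q=1$. Otherwise let $L=\lfloor a\rfloor$, $k=\lfloor a^2\rfloor-1$, $u=z/x'$, $v=|u|$ and
$$q(z)=e^{a^2/2}u^k\Big(\frac1L\sum_{i=0}^{L-1}u^{-i}\Big)^{k_0}.$$
The bracket is $O(v/\jb{z-x'})$ if $v\ge1$ and $O(v^{-L}/\jb{z-x'})$ if $v<1$. Hence
$$\hat q(z)\lesssim\jb{z-x'}^{-k_0}e^{a^2(1-v^2)/2}v^{k'}$$
with $k'\ge0$ and $|k'-a^2|\lesssim a$. Since $\log v\le v-1$, the last two factors are at most $\exp(-a^2(v-1)^2/2+(k'-a^2)(v-1))\lesssim1$. This is the first bound in \eqref{peak}.

If $x\in\D$, then $\hat q(x)=1$. If $x\notin\D$, then at $z=x$ we have $u=1+\delta(x)/a$ and $k=n-1$. The bracket is then at least $\int_0^1e^{-\delta(x)\tau}d\tau\ge\jb{\delta(x)}^{-1}$, and $\hat q(x)e^{\zeta(x)}$ is $u^{-1}$ times its $k_0$-th power. This proves \eqref{peak}.

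Put $L_j=|p_j(y)/p_j(z_j)|\,e^{(|z_j|^2-|y|^2)/2}$. Lagrange's formula $q(x)/p(x)=\sum_jq(z_j)/(p_j(z_j)(x-z_j))$ gives
\begin{equation}\label{lagr}
\hat q(x)e^{\zeta(x)}e^{U(y)-U(x)}\le\sum_j\hat q(z_j)\frac{|y-z_j|}{|x-z_j|}L_j .
\end{equation}
Moving $z_j$ to $y$ multiplies the density of $\PP^\varphi_n$ by $L_j^\beta e^{\beta(\varphi(y)-\varphi(z_j))}$. So for $g\ge0$,
$$\E^\varphi\sum_jg(z_j)L_j^\beta=\rho(y)\int g(z)e^{\beta(\varphi(z)-\varphi(y))}dz\lesssim\int g(z)\jb{z-y}^\beta dz .$$
The same holds under $\PP_n$, with $\varphi=0$. Raise \eqref{lagr} to the power $s\le1$ and use $L_j^s\le1+L_j^\beta$. Under either law we obtain
$$\E e^{s(U(y)-U(x))}\lesssim\jb{\delta(x)}^C\int\frac{\jb{z-y}^{\beta+s}}{\jb{z-x'}^{k_0s}|x-z|^s}\,dz\lesssim\jb{x-y}^C .$$
Thus the positive part of $U(y)-U(x)$ satisfies \eqref{Ubound}. By symmetry, \eqref{Ubound} holds for $x\in\D$.

Outside $\D$, $U$ is subharmonic and vanishes at infinity. So for $x\notin\D$, $U(x)-U(y)$ is at most the average of $|U(\xi)-U(y)|$ against the harmonic measure on $\partial\D$ seen from $x$. That measure gives mass $O(\delta(x)/R)$ to $\{|\xi-x'|>R\}$. Minkowski's inequality now gives \eqref{Ubound} for all $x$.

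For $f\in\mathcal F_x$, Green's formula gives $\nu(f)=\frac1{2\pi}\int\Delta f\,(U-U(x'))$. Hence
$$\|\Theta_x\|_r\lesssim\int\big(\jb{y-x}^{-3}+d(y)^{-3}\big)\log(2+|y-x'|)\,dy\lesssim\log(2+\delta(x))+\frac{\log d(x)}t,$$
which implies \eqref{Theta}.
\end{proof}

We record a consequence of Lemma \ref{corr}. Suppose that random variables $Y_x\ge0$ satisfy $Y_x\lesssim Y_y$ whenever $|x-y|\le1$, as $\Theta_x$ does. Bounding $Y_{z_j}$ by its average over $B(z_j,1)$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{sumrule}
\E\sum_{z_j\in E}Y_{z_j}\lesssim\int_{{\rm dist}(x,E)\le1}e^{-c\delta(x)^2}\|Y_x\|_2\,dx .
\end{equation}

The logarithm in \eqref{Ubound} would spoil the constant in Theorem \ref{T1}. For radial averages it can be removed.

\begin{lem}\label{radial}
Under $\PP_n$, the function $\mathcal D(s)=\E\,\nu\big((s-|\cdot|^2)_+\big)$ satisfies $|\mathcal D(s)|\lesssim n$ for all $s\ge0$.
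\end{lem}

\begin{proof}
Let $0<r\le\sqrt n$, $\psi(z)=h(r-z)$ and $S_m=\sum_j\psi(z_j)^m$. By \eqref{cauchy}, and \eqref{Theta} with $t=\sqrt n$, the variables $S_1-r$ and $S_2$ are $O(1)$ in $L^2$. Also $\E\sum_j\partial\psi(z_j)=\E S_2+O(1)=O(1)$.

The bounded function $A_\psi(x,y)-\psi(x)\psi(y)$ vanishes when $x,y\notin B(r,1)$. When $x\in B(r,1)$, a direct computation shows that it equals $-(1-\chi(r-x))\psi(y)^2+O(\jb{y-r}^{-3})$. Hence
$$\Big|\sum_{i\ne j}A_\psi(z_i,z_j)-S_1^2+S_2\Big|\lesssim N(B(r,1))\Big(|S_2|+\sum_j\jb{z_j-r}^{-3}\Big),$$
and the right side has bounded mean. So \eqref{ward} gives $\E[S_1^2-2\sum_j\bar z_j\psi(z_j)]=O(1)$. The expression in brackets equals $(S_1-r)^2-r^2+2\sum_j(r-\bar z_j)\psi(z_j)$. Therefore
$$2\int\frac{r-\bar z}{r-z}\,\rho(z)\,dz=r^2+O(1).$$
The angular mean of $(r-\bar z)/(r-z)$ is $(1-|z|^2/r^2)_+$, and $\sigma((r^2-|\cdot|^2)_+)=r^4/2$. Thus $\mathcal D(r^2)=O(r^2)$. For $s>n$, Lemma \ref{corr} gives $|\mathcal D(s)-\mathcal D(n)|\le\int(|z|^2-n)_+\rho\lesssim n$.
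\end{proof}

\subsection{A moment of the characteristic polynomial}
Put $I_n(w)=\E|p(w)/w^n|^\beta$.

\begin{prop}\label{moment}
Uniformly for $w=\sqrt n+t$ with $t_*\le t\le\sqrt n$,
$$\log I_n(w)=\frac\beta2\log\frac{w^2}{w^2-n}+O(t^{-2}).$$
\end{prop}

\begin{proof}
{\it Step 1: a change of variables.} Let $I^\varphi=\E e^{\beta\sum_j\varphi(z_j)}$. By the properties of $\varphi$,
$$I^\varphi\,\PP_n^\varphi\big(N(B(w,t/2))=0\big)\le I_n(w)\le I^\varphi .$$
By Lemma \ref{corr} the probability is $1-O(e^{-ct^2})$. So it suffices to estimate $I^\varphi$.

Let $\psi=\nabla\varphi$, viewed as a complex function. Outside $B(w,t/2)$ it equals $1/(\bar x-w)$. For large $t_*$, the map $T(x)=x+\psi(x)$ is a diffeomorphism of $\C$, and $A=A_\psi$ satisfies $|A|\le1/2$. Substituting $Tz_j$ for $z_j$ gives $I^\varphi=\E e^{\mathcal B}$, where
$$\mathcal B=\frac\beta2\sum_{i\ne j}k(z_i,z_j)+\sum_jb(z_j),\qquad k=\log|1+A|,$$
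$$b(x)=\beta\varphi(Tx)-\beta\,\psi(x)\cdot x-\frac\beta2|\psi(x)|^2+\log\det\nabla T(x).$$
The measure $\QQ=e^{\mathcal B}\PP_n/I^\varphi$ is the image of $\PP_n^\varphi$ under $S=T^{-1}$, applied to each particle.

Lemma \ref{corr} holds for $\QQ$, with $e^{-c\delta^2}$ in place of $e^{-\beta\zeta}$. So does \eqref{Theta}. Indeed, $|S-{\rm id}|\lesssim d^{-1}$, $|\nabla S|\lesssim1$ and $|\nabla^2S|\lesssim d^{-3}$. Hence for $f\in\mathcal F_x$ we have $f\circ S\in C\mathcal F_x$ and
$$|\sigma(f\circ S-f)|\lesssim\int\big(\jb{y-x}^{-2}+d(y)^{-2}\big)d(y)^{-1}dy\lesssim1 .$$
In particular \eqref{sumrule} holds under $\QQ$.

{\it Step 2: kernel bounds.} Put $\varrho=\min(|x-y|,d(y))$. We have
\begin{equation}\label{lip}
|\psi(x)-\psi(y)|\lesssim\frac{|x-y|}{d(x)d(y)} .
\end{equation}
This follows from the mean value theorem if $|x-y|\le d(x)/2$, and from $|\psi|\lesssim1/d$ otherwise. Since $d(x)\le d(y)+|x-y|$, we also have $d(x)\varrho\le2|x-y|\,d(y)$. With $|\nabla^m\psi|\lesssim d^{-1-m}$, Leibniz's rule then gives, for $m=0,1,2$,
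\begin{equation}\label{kern}
|\nabla_y^mA|\lesssim\frac{\varrho^{-m}}{d(x)d(y)},\qquad|\nabla_y^m\nabla_xA|+|\nabla_y^m\nabla_xk|\lesssim\frac{\varrho^{-1-m}}{d(x)^2}.
\end{equation}
In the region $|x-y|>2d(x)$ we have $d(y)\asymp|x-y|$, so there
\begin{equation}\label{far}
A=\frac{\psi(x)}{x-y}+O\Big(\frac1{|x-y|^{2}}\Big),\qquad\nabla_xA=\frac{\nabla\psi(x)}{x-y}+O\Big(\frac1{d(x)|x-y|^2}\Big).
\end{equation}

{\it Step 3: the gradient of $\mathcal B$.} We claim that
\begin{equation}\label{fisher}
\E|\nabla\mathcal B|^2+\E_\QQ|\nabla\mathcal B|^2\lesssim t^{-2}.
\end{equation}
Consider first the mean-field term $\mathcal M(x)=\beta\sigma(k(x,\cdot))+b(x)$. We have
$$\int\frac{\psi(y)}{x-y}\,\sigma(dy)=\log\big(1-\overline{x^*}/w\big),$$
because both sides are continuous, vanish at infinity and have $\bar\partial$-derivative $\psi\mathbf 1_\D$. With \eqref{cauchy} this gives $\mathcal M=\beta\mathcal M_1+\beta\mathcal M_2+\mathcal M_3$, where
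\begin{align*}
\mathcal M_1(x)&=\varphi(x)+\psi(x)\cdot(x^*-x)-\varphi(x^*),\\
\mathcal M_2(x)&=\sigma\big((k-\re A)(x,\cdot)\big),\\
\mathcal M_3&=\beta(\varphi\circ T-\varphi)-\tfrac\beta2|\psi|^2+\log\det\nabla T .
\end{align*}
Clearly $|\nabla\mathcal M_3|\lesssim d^{-3}$. The function $\mathcal M_1$ vanishes on $\D$. Outside $\D$ its gradient is $\nabla^2\varphi(x)(x^*-x)+(\nabla x^*)^{\sf T}(\psi(x)-\psi(x^*))$. By \eqref{lip} and $|x-x^*|\le2\delta(x)$, this is $O(\jb\delta^2d^{-2})$.

For $\mathcal M_2$ we use $\nabla_x(k-\re A)=-\re\big(A\nabla_xA/(1+A)\big)$. On $|x-y|\le2d(x)$ this is $O(d(x)^{-3}\varrho^{-1})$, with integral $O(d(x)^{-2})$. On the complement, by \eqref{far}, it is
$$-\re\frac{\psi(x)\nabla\psi(x)}{(x-y)^2}+O\big(d(x)^{-2}|x-y|^{-3}\big),$$
whose $\sigma$-integral is $O(d(x)^{-3})$ by \eqref{cauchy}. Altogether $|\nabla\mathcal M|\lesssim\jb\delta^2d^{-2}$.

Now $\nabla_{z_j}\mathcal B=\beta\sum_{i\ne j}\nabla_xk(z_j,z_i)+\nabla b(z_j)$. By \eqref{kern}, the components of $y\mapsto d(x)^2\chi(x-y)\nabla_xk(x,y)$ belong to $C\mathcal F_x$. Splitting $\nabla_xk$ with $\chi$, we get
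$$|\nabla_{z_j}\mathcal B|\lesssim d(z_j)^{-2}\Big(\jb{\delta(z_j)}^2+\Theta_{z_j}+\sum_{i\ne j}\frac{\mathbf 1_{|z_i-z_j|\le1}}{|z_i-z_j|}\Big).$$
Square this and sum over $j$. The last term is handled by $\rho_2\lesssim|x-y|^\beta$ and $\rho_3\lesssim1$, and the first two by \eqref{sumrule} and \eqref{Theta}. Under either measure the expectation is at most $C\int d^{-4}(d/t)^{1/2}dx\lesssim t^{-2}$. This proves \eqref{fisher}.

{\it Step 4: reduction to the mean.} Let $f=d\QQ/d\PP_n$, so that $\log I^\varphi=\E\mathcal B-\E\log f$. Lemma \ref{poin} and \eqref{fisher} give
$$\E(\sqrt f-1)^2\le2\Var\sqrt f\lesssim\E_\QQ|\nabla\mathcal B|^2\lesssim t^{-2},\qquad\Var(\log f)\lesssim t^{-2}.$$
By Chebyshev's inequality, there is positive probability that $\sqrt f-1$ and $\log f-\E\log f$ are both $O(1/t)$. Hence $\E\log f=O(1/t)$ and $\E(\log f)^2\lesssim t^{-2}$. For $u>0$ we have $0\le u-1-\log u\le2(\sqrt u-1)^2+(\log u)^2$. Therefore
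\begin{equation}\label{mean}
\log I^\varphi=\E\mathcal B+\E[f-1-\log f]=\E\mathcal B+O(t^{-2}).
\end{equation}

{\it Step 5: the mean.} Taylor's formula gives
$$k=\re A-\tfrac12\re A^2+O(|A|^3),\qquad b=\beta\varphi+{\rm div}\,\psi-\beta\psi\cdot x+\tfrac\beta2|\psi|^2+O(d^{-4}).$$
The remainders contribute $O\big((\int d^{-3})^2+\int d^{-4}\big)=O(t^{-2})$ to $\E\mathcal B$. The terms $\re A$, ${\rm div}\,\psi$ and $\psi\cdot x$ cancel by the real part of \eqref{ward}. Thus
\begin{equation}\label{three}
\E\mathcal B=\beta\int\varphi\rho+\frac\beta2\int|\psi|^2\rho-\frac\beta4\re\E\sum_{i\ne j}A(z_i,z_j)^2+O(t^{-2}).
\end{equation}
Let $\mathcal O=\{\delta>t/2\}$. For fixed $a>1$, the integral of $d^{-a}$ over any circle is $O(1)$. Hence
\begin{equation}\label{out}
\int_{\delta>t/2-1}d^{-a}\jb\delta^Ce^{-c\delta^2}dx\lesssim t^{-2}.
\end{equation}

Consider the first term of \eqref{three}. The mean of $\varphi$ on $\{|x|=r\}$ is $\int\log_+(r/|w+ty|)\,\omega(y)\,dy$. It vanishes outside $\mathcal O$ and lies in $[0,\delta/\sqrt n]$ on $\mathcal O$. Since $\rho$ is radial, Lemma \ref{corr} gives $\int\varphi\rho=O(t^{-2})$.

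For the second term, the angular mean of $|\psi|^2$ outside $\mathcal O$ is $1/(w^2-|x|^2)$. Note that $w^2-(\sqrt n+t/2)^2\ge t\sqrt n$. So we can choose $G\in C_c^2[0,\infty)$ equal to $1/(w^2-s)$ for $s\le(\sqrt n+t/2)^2$, with $|G|\lesssim1/(t\sqrt n)$ and $\int|G''|\lesssim1/(t^2n)$. By \eqref{out}, Lemma \ref{corr} and Lemma \ref{radial},
\begin{align*}
\int|\psi|^2\rho&=\int G(|x|^2)\rho(x)\,dx+O(t^{-2})\\
&=\int_0^nG(s)\,ds+\int_0^\infty G''(s)\mathcal D(s)\,ds+O(t^{-2})=\log\frac{w^2}{w^2-n}+O(t^{-2}).
\end{align*}

For the third term, if $x,y\notin\mathcal O$ then
$$A(x,y)^2=\Big(\frac{\bar x-\bar y}{x-y}\Big)^2\frac1{(\bar x-w)^2(\bar y-w)^2}.$$
After a rotation of $x$ and $y$ by $\theta$, this is $e^{-4i\theta}$ times a power series in $e^{-i\theta}$. So these pairs contribute $0$ to the expectation. Pairs with both points in $\mathcal O$ contribute $O(t^{-2})$ in absolute value, by \eqref{kern} and \eqref{out}. It remains to bound $\E\sum_{z_i\in\mathcal O}|\sum_{j\ne i}A(z_i,z_j)^2|$. Use \eqref{kern} when $|x-y|\le2d(x)$ and \eqref{far} otherwise. This gives
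$$|A(x,y)^2-\psi(x)^2h(x-y)^2|\lesssim d(x)^{-3/2}\big(\jb{x-y}^{-5/2}+d(y)^{-5/2}\big).$$
By \eqref{cauchy}, $|\sum_jh(x-z_j)^2|\lesssim1+\Theta_x$. Hence $|\sum_{j\ne i}A(z_i,z_j)^2|\lesssim Y_{z_i}$, where
$$Y_x=d(x)^{-3/2}\Big(1+\Theta_x+\sum_j\big(\jb{x-z_j}^{-5/2}+d(z_j)^{-5/2}\big)\Big).$$
Since $\|Y_x\|_2\lesssim\jb{\delta(x)}d(x)^{-5/4}$, the required bound $O(t^{-2})$ follows from \eqref{sumrule} and \eqref{out}. Now \eqref{mean} and \eqref{three} complete the proof.
\end{proof}

\subsection{The mean number of far particles}
Let $H(x)=\log I_{n-1}(|x|)$ for $x\neq0$. It is subharmonic, hence convex in $\log|x|$. It is also smooth, as one sees by translating all particles by $x$ in the integral defining $\E|p(x)|^\beta$. From \eqref{gas} and \eqref{gamma}, for $r\ge\sqrt n$,
\begin{equation}\label{rhoH}
\rho(r)=\kappa_nn^{-\beta/4}(\sqrt n/r)^\beta e^{-\beta\zeta(r)+H(r)} .
\end{equation}
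Put $t_n=\sqrt{\gamma_n/(2\beta)}$, $r(x)=\sqrt n+t_n(1+x/\gamma_n)$ and $\mu(x)=\E N(\{|z|>r(x)\})$. Then $F_n(x)=\PP_n(R_n\le r(x))$.

\begin{lem}\label{inten}
\begin{enumerate}
\item $\log\kappa_n=O(1)$.
\item $H'(\sqrt n+t)=-\beta/(2t)+O(1/\ell)$ for $|t-t_n|\le1$.
\item $-\mu'(x)\asymp e^{-x}$ for $|x|\le\ell^{1/4}$. Also $\mu(10\ell_2)+\int_{10\ell_2}^\infty\mu(x)\,dx\lesssim\ell^{-10}$.
\item There is a bounded sequence $(e_n)$ such that, with $Q_n$ as in Theorem \ref{T3},
$$\mu(x)=e^{-x}\big(1-Q_n(x)/\ell+O(\ell^{-7/5})\big)\qquad(|x|\le10\ell_2).$$
\end{enumerate}
\end{lem}

\begin{proof}
For $t_*\le t\le\ell$ we have $\zeta(\sqrt n+t)=t^2+O(n^{-1/3})$. So Proposition \ref{moment}, for $n-1$ particles, and \eqref{rhoH} give
\begin{equation}\label{dens}
H(\sqrt n+t)=\frac\beta2\log\frac{\sqrt n}{2t}+O(t^{-2}),\qquad\rho(\sqrt n+t)=\kappa_n(2t)^{-\beta/2}e^{-\beta t^2+O(t^{-2})}.
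\end{equation}

(1) By \eqref{dens} and Lemma \ref{corr}, it suffices to show that $\rho(\sqrt n+t_*)\gtrsim1$. For a constant $L$, consider the tent function
$$\tau(s)=(n-s)_+-2(n-L\sqrt n-s)_++(n-2L\sqrt n-s)_+ .$$
We have $\sigma(\tau(|\cdot|^2))=L^2n$. If $L$ is large, Lemma \ref{radial} gives $\int\tau(|z|^2)\rho\ge L^2n/2$. So $\rho(r')\ge1/(2\pi)$ for some $r'\in[\sqrt n-2L,\sqrt n]$. The function
$$\log\rho(r)+\beta\Big(\frac{r^2-n}2-n\log\frac r{\sqrt n}\Big)$$
is convex in $\log r$, and it equals $\log\rho(r)+O(1)$ for $r=\sqrt n+O(1)$. It is bounded above at $r'-1$ and below at $r'$. By convexity it is bounded below at $\sqrt n+t_*$.

(2) By (1), $\gamma_n=\ell-\alpha\ell_2+O(1)$ and $t_n\asymp\sqrt\ell$. By convexity, $rH'(r)$ lies between the difference quotients of $H$, in the variable $\log r$, over $[r-1,r]$ and $[r,r+1]$. Evaluate them by \eqref{dens}.

(3) and (4) We have $-\mu'(x)=2\pi r(x)\rho(r(x))/\sqrt{2\beta\gamma_n}$. By \eqref{dens} and \eqref{gamma},
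$$-\mu'(0)=(\ell/\gamma_n)^{\alpha/2}\big(1+O(1/\ell)\big)=1+\frac{\alpha^2\ell_2/2+\alpha-e_n}{\ell},$$
where the last equality defines a bounded sequence $(e_n)$. For $|x|\le\ell^{1/4}$, \eqref{rhoH} and the integrated form of (2) give
\begin{equation}\label{shape}
\frac{\mu'(x)}{\mu'(0)}=\exp\Big(-x-\frac{x^2+\beta x}{2\gamma_n}+O(\jb x\ell^{-3/2})\Big).
\end{equation}
For $x\ge\ell^{1/4}$, use Lemma \ref{corr}, the convexity of $\zeta$ in $r$, and $\zeta'(r(0))\ge t_n$. They give $-\mu'(x)\lesssim\ell^C\jb xe^{-x/2}$. These two estimates prove (3). For (4), integrate \eqref{shape} using
$$\int_x^\infty\frac{y^2+\beta y}2e^{-y}dy=\Big(\frac{x^2}2+\alpha x+\alpha\Big)e^{-x}.\qedhere$$
\end{proof}

\section{Proof of Theorem \ref{T3}}

Put $\mathcal E_n=F_n-\Lambda-\Lambda'Q_n/\ell$ and write
$$\int_\R|\mathcal E_n|\,dx=\Big(\int_{-\infty}^{-10\ell_2}+\int_{-10\ell_2}^{10\ell_2}+\int_{10\ell_2}^{\infty}\Big)|\mathcal E_n|\,dx=:{\rm I}+{\rm II}+{\rm III}.$$
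We first compare $F_n$ with $e^{-\mu}$. Then we bound the three integrals, together with the supremum of $|\mathcal E_n|$ on each range.

\subsection{Poisson approximation}

\begin{lem}\label{pois}
We have $F_n(-10\ell_2)\lesssim\ell^{-6}$ and $\sup_{x\in\R}|F_n(x)-e^{-\mu(x)}|\lesssim\ell^{-7/5}$.
\end{lem}

\begin{proof}
Let $r_0=r(-10\ell_2)$ and $r_1=r(10\ell_2)$, so that $r_1-r_0\lesssim\ell_2/\sqrt\ell$. Put
$$J=\{j:r_0<|z_j|\le r_1\},\qquad N=|J|,\qquad M=\E N\asymp\ell^{10},\qquad m(s)=2\pi s\rho(s).$$

{\it Step 1: $N$ is concentrated.} Bound $\mathbf 1_{(r_0,r_1]}$ from above and below by piecewise linear functions whose transitions have length $\ell^{-7/2}$. Let $N_-\le N\le N_+$ be the corresponding linear statistics. By Lemma \ref{inten}(3), the mean number of particles in the transition zones is $O(M\ell^{-3})$. Hence $\E N_\pm=M(1+O(\ell^{-3}))$, and Lemma \ref{poin} gives $\Var N_\pm\lesssim\ell^7M\ell^{-3}$. Therefore
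\begin{equation}\label{conc}
\E(N/M-1)^2\lesssim\ell^{-6}.
\end{equation}
This proves the first assertion, since $F_n(-10\ell_2)\le\PP_n(N=0)$.

{\it Step 2: the conditional law of one modulus.} For $j\in J$ let $\theta_j=\arg z_j$. Given the other particles, $\theta_j$ and the event $\{j\in J\}$, the modulus $|z_j|$ has density
$$f_j(s)\propto se^{-\beta s^2/2}|p_j(se^{i\theta_j})|^\beta,\qquad r_0<s\le r_1 .$$
Put $q_j=Mf_j/m$, $\xi_j=(\log q_j)'$ and $\varepsilon_j=\sup|\sqrt{q_j}-1|$. Both $f_j$ and $m/M$ are probability densities, so $q_j$ takes the value $1$. The Cauchy--Schwarz inequality then gives
$$\varepsilon_j^2\le\frac{r_1-r_0}4\int_{r_0}^{r_1}q_j\xi_j^2\,ds=\frac{(r_1-r_0)M}4\int_{r_0}^{r_1}\frac{\xi_j^2}m\,f_j\,ds .$$

Given $z_j=x$, the other particles have the law $\PP_{n-1}$ tilted by $|p(x)|^\beta$. Taking expectations in $\Delta|p|^\beta=\beta^2|p|^\beta|\nabla\log|p||^2$ shows that, for almost every $x$, $\Delta H(x)$ is the total variance of the vector $\beta\nabla\log|p(x)|$ under this tilted law. The variable $\xi_j(|x|)$ is the centered radial component of that vector. So its conditional second moment is at most $\Delta H(x)$. By Lemma \ref{inten}(2),
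$$\E\sum_{j\in J}\int_{r_0}^{r_1}\frac{\xi_j^2}mf_j\,ds=\E\sum_{j\in J}\frac{\xi_j(|z_j|)^2}{m(|z_j|)}\le\int_{r_0}^{r_1}\Delta H(s)\,ds\le\frac{[sH'(s)]_{r_0}^{r_1}}{r_0}\lesssim\frac1\ell .$$
Thus $Y=M^{-1}\sum_{j\in J}\varepsilon_j^2$ satisfies
\begin{equation}\label{Y}
\E Y\lesssim\ell_2\,\ell^{-3/2}.
\end{equation}

{\it Step 3: the moduli are almost conditionally independent.} Let $x_*=-\log(4\ell_2)$, and fix $x\in[x_*,10\ell_2]$. Put
$$\pi_j=\int_{r(x)}^{r_1}f_j\,ds,\qquad\Sigma=\sum_{j\in J}\pi_j,\qquad\lambda=\E\Sigma=\mu(x)-\mu(10\ell_2)\lesssim\ell_2 .$$
Let $\mathcal G$ be generated by $J$, $(z_i)_{i\notin J}$ and $(\theta_j)_{j\in J}$. Let $\mathcal A\in\mathcal G$ be the event that $N\le2M$ and $|e^{i\theta_j}-e^{i\theta_k}|\ge n^{-1/4}$ for all distinct $j,k\in J$. By \eqref{conc} and Lemma \ref{corr},
$$\PP_n(\mathcal A^c)\lesssim\ell^{-6}+n^{3/4}e^{-2\beta\zeta(r_0)}\lesssim\ell^{-6}+n^{-1/4}\ell^C\lesssim\ell^{-6}.$$

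Define a probability density $f_j^0$ like $f_j$, but keeping in $p_j$ only the factors with index outside $J$. Given $\mathcal G$, the joint density of $(|z_j|)_{j\in J}$ is proportional to
$$\prod_{j\in J}f_j^0(s_j)\prod_{j<k,\ j,k\in J}|s_je^{i\theta_j}-s_ke^{i\theta_k}|^\beta .$$
On $\mathcal A$ all these distances are at least $n^{1/4}$, and each varies by at most $1$. So the joint density is $(1+O(M^2n^{-1/4}))\prod_jf_j^0$, and $f_j=(1+O(Mn^{-1/4}))f_j^0$. Consequently, on $\mathcal A$,
$$\PP_n\big(|z_j|\le r(x)\text{ for all }j\in J\,\big|\,\mathcal G\big)=\prod_{j\in J}(1-\pi_j)+O(M^2n^{-1/4}).$$
Particles beyond $r_1$ occur with probability $O(\ell^{-10})$. Also $|\prod(1-\pi_j)-e^{-\Sigma}|\le\sum\pi_j^2$. Hence
\begin{equation}\label{cox}
|F_n(x)-\E e^{-\Sigma}|\lesssim\E\sum_{j\in J}\pi_j^2+\ell^{-6}.
\end{equation}

{\it Step 4: conclusion.} By the definition of $\varepsilon_j$,
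\begin{equation}\label{pij}
|\pi_j-\lambda/M|\le(2\varepsilon_j+\varepsilon_j^2)\lambda/M .
\end{equation}
Thus $\pi_j\le2(1+\varepsilon_j^2)\lambda/M$. Since also $\pi_j\le1$, we get
$$\E\sum_{j\in J}\pi_j^2\le2\lambda^2/M+2\lambda\,\E Y .$$
Summing \eqref{pij} and using the Cauchy--Schwarz inequality,
$$|\Sigma-\lambda|\le\lambda\big(|N/M-1|+2\sqrt{YN/M}+Y\big)\le2\lambda\big(|N/M-1|+\sqrt Y+Y\big).$$
Because $\E\Sigma=\lambda$, the linear term in the expansion of $e^{-\Sigma}$ about $\lambda$ has mean zero. Therefore
$$0\le\E e^{-\Sigma}-e^{-\lambda}\le\E\min\big(|\Sigma-\lambda|^2,|\Sigma-\lambda|\big)\lesssim(1+\lambda^2)\big(\E(N/M-1)^2+\E Y\big).$$
With \eqref{conc}, \eqref{Y} and \eqref{cox}, this gives $|F_n(x)-e^{-\mu(x)}|\lesssim\ell_2^3\ell^{-3/2}\lesssim\ell^{-7/5}$ on $[x_*,10\ell_2]$.

For $x<x_*$, use the monotonicity of both functions and $e^{-\mu(x_*)}\le\ell^{-3}$. For $x>10\ell_2$, both functions are within $\mu(10\ell_2)\lesssim\ell^{-10}$ of $1$.
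\end{proof}

\subsection{Estimate on {\rm I}}
Let $\eta=F_n(-10\ell_2)\lesssim\ell^{-6}$ and $G=(r_0-R_n)_+$. The function $G$ is symmetric and Lipschitz, and $\E|\nabla G|^2=\eta$. Also $(\E G)^2\le\eta\,\E G^2$. So Lemma \ref{poin} gives $\E G^2\lesssim\eta$, and hence $\E G\lesssim\eta$. It follows that
$$\int_{-\infty}^{-10\ell_2}F_n(x)\,dx=\sqrt{2\beta\gamma_n}\,\E G\lesssim\ell^{-5}.$$
On this range $\Lambda$ and $\Lambda'Q_n$ are smaller than every negative power of $\ell$, in both $L^1$ and $L^\infty$. Thus ${\rm I}$ and the supremum of $|\mathcal E_n|$ on this range are $O(\ell^{-5})$.

\subsection{Estimate on {\rm II}}
For $|x|\le10\ell_2$, Lemma \ref{inten}(4) gives $\mu(x)=e^{-x}(1-\epsilon)$ with $\epsilon=Q_n(x)/\ell+O(\ell^{-7/5})=O(\ell_2^2/\ell)$. By Taylor's formula,
$$|e^{-\mu(x)}-\Lambda(x)-\Lambda'(x)\epsilon|\le\epsilon^2e^{-2x}e^{-e^{-x}/2}\lesssim\epsilon^2 .$$
With Lemma \ref{pois}, this shows that $|\mathcal E_n|\lesssim\ell^{-7/5}$ on this range. Hence ${\rm II}\lesssim\ell_2\ell^{-7/5}\lesssim\ell^{-4/3}$.

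\subsection{Estimate on {\rm III}}
We have $1-F_n\le\mu$, $1-\Lambda(x)\le e^{-x}$ and $\Lambda'(x)\le e^{-x}$. By Lemma \ref{inten}(3), ${\rm III}$ and the supremum of $|\mathcal E_n|$ on $[10\ell_2,\infty)$ are $O(\ell^{-10})$. This completes the proof of Theorem \ref{T3}.

\section{Proofs of Theorems \ref{T1} and \ref{T2}}

We treat the two theorems together. Let $\|\cdot\|$ be the $L^1$ norm or the $L^\infty$ norm on $\R$, and let $K$ be $K_1$ or $K_\infty$ accordingly. By Theorem \ref{T3},
$$\|F_n-\Lambda\|=\frac{\alpha^2\ell_2}{2\ell}\,\|\Lambda'\|+O(1/\ell).$$
Since $\alpha^2/2=(2+\beta)^2/8$, $\|\Lambda'\|_1=1$ and $\|\Lambda'\|_\infty=1/e$, the first statement of each theorem follows.

The distribution functions of the variables $aR_n+b$, $a>0$, are exactly the functions
$$F_n^{u,v}(x)=F_n\Big(x+\frac{ux+v}\ell\Big),\qquad u>-\ell,\ v\in\R .$$
Put $s=|u|+|v|+\ell_2$. If $s\le\ell/2$, then Theorem \ref{T3} and Taylor's formula give
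\begin{equation}\label{aff}
\|F_n^{u,v}-\Lambda\|=\frac1\ell\big\|\Lambda'(x)\big(Q_n(x)+ux+v\big)\big\|+O\Big(\ell^{-4/3}+\frac{s^2}{\ell^2}\Big).
\end{equation}
The functions $\Lambda'$, $x\Lambda'$ and $x^2\Lambda'$ are linearly independent. So the minimum defining $K$ is attained and positive. We can choose $u,v=O(\ell_2)$ so that $Q_n(x)+ux+v$ is a minimizing polynomial. Then \eqref{aff} gives the upper bound $K/\ell+O(\ell^{-4/3})$ for the infimum.

For the lower bound, choose $(u_n,v_n)$ for which the distance is within $\ell^{-2}$ of the infimum. The distance is then $O(1/\ell)$. Both $F_n$ and $F_n^{u_n,v_n}$ converge weakly to $\Lambda$, so the convergence of types theorem gives $s=o(\ell)$. By linear independence, the norm on the right of \eqref{aff} is at least $cs-C\ell_2$. Hence \eqref{aff} implies $cs-C\ell_2-Cs^2/\ell\le C$, and so $s=O(\ell_2)$. The error in \eqref{aff} is therefore $O(\ell^{-4/3})$, while the main term is at least $K/\ell$. This proves the second statement of each theorem.

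\end{document}
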